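# On the Optimal Complexity of Hessian-Free Bilevel Optimization from Optimization Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Some Hessian-free bilevel algorithms treat the inner solver as a black box: they change the outer variable, watch the gradient descent iterates, and take differences. They wait for the solver to converge after each change. A hypergradient in dimension $p$ with inner condition number $\kappa$ then costs $O(p\kappa\ell)$ inner steps, where $\ell$ is logarithmic in the inverse accuracy. We determine how much of this waiting is necessary. If one path is observed to $b$ bits, the minimax number of inner steps for an accurate hypergradient is, up to absolute constants,
$$\kappa\sqrt p\,\ell+p\sqrt\kappa\,\ell+p\kappa\,\ell^2/b .$$
Thus waiting is optimal at logarithmic precision. More precision accelerates an unmodified gradient descent solver by a factor of up to $\min\{\sqrt p,\sqrt\kappa\}$, and by no more. The upper bound is attained by extrapolating short path segments. The lower bound holds for all adaptive randomized algorithms, even when they know the outer objective and see the whole inner iterate. We also show that in high dimension an $\epsilon$-stationary point of a hyperobjective with unit smoothness and unit gap takes $\widetilde\Theta\big((p\sqrt\kappa+p\kappa/b)\epsilon^{-2}\big)$ inner steps. For general contractive solvers, no acceleration is possible at any precision.

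## 1 Introduction

Hyperparameter optimization, meta-learning and incentive design all lead to bilevel problems
$$\min_{x\in\mathbb R^p}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^d}g(x,y),\tag{1}$$
where $g$ is strongly convex in $y$. We call the outer algorithm the *leader* and the inner solver the *follower*.

Implicit and iterative differentiation solve (1) with second derivatives of $g$ [4, 6, 12]. Penalty methods avoid these derivatives, but they modify the inner objective and evaluate $\nabla_xg$ [3, 15]. Neither approach applies when the follower is a simulator, a physical process or a learning agent that can only be run and observed.

The PZOBO algorithm of Sow, Ji and Liang [23] does apply there. It runs gradient descent at two nearby values of $x$ and uses the difference of the outputs to estimate the response Jacobian. Each direction costs one relaxation of the follower, about $\kappa$ steps, and there are $p$ directions. Yet the leader sees a vector at every step and discards almost all of them. It could stop a probe early, overlap many probes, or learn a model of the follower as it goes. This raises the question: *how many follower steps does a hypergradient really require?*

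We answer this question up to constant factors.

- We propose PZOBO-X, which lets the follower settle once and then predicts each perturbed equilibrium from a short path segment. It uses one uninterrupted path and $O(p\kappa\ell/s)$ steps per hypergradient, where $s\asymp\min\{\sqrt p,\sqrt\kappa,b/\ell\}$. When $p\le\kappa$ and precision is sufficient, the cost grows only as $\sqrt p$.

- We prove a matching lower bound in all three regimes of Table 1. The main tool is a determinant identity that measures exactly how much a path reveals about the hypergradient, however the probes are interleaved. The precision and degree bounds also hold when the leader can restart or clone the follower.

- We show that these two bounds multiply with the $\epsilon^{-2}$ cost of nonconvex optimization. We also show that the speed-up depends on the follower being a gradient method.

| Smallest of $b/\ell,\sqrt p,\sqrt\kappa$ | What limits the leader | Optimal steps per hypergradient |
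|---|---|---|
| $b/\ell$ | precision of the observations | $\Theta(p\kappa\ell^2/b)$ |
| $\sqrt p$ | nonlinearity of the follower | $\Theta(\kappa\sqrt p\,\ell)$ |
| $\sqrt\kappa$ | degree of the reachable polynomials | $\Theta(p\sqrt\kappa\,\ell)$ |

*Table 1: The three regimes. Waiting for convergence costs $\Theta(p\kappa\ell)$.*

### 1.1 Related Work

**Bilevel optimization with a black-box follower.** The closest work is [23], which proves an $O(p/\sqrt K)$ bound on the squared gradient after $K$ outer iterations, each using complete inner solves. Later work treats adaptive followers [16], approximate responses [20], nonsmooth responses [5, 13] and forward differentiation of unrolled solvers [22]. These papers prove upper bounds and use an inner solve or a response query for each direction. We are not aware of an earlier lower bound on the number of follower steps.

**Optimization of slowly reacting systems.** Classical extremum seeking probes more slowly than the system relaxes [14]. Feedback optimization [9] and stateful performative prediction [10] aim to avoid this wait. Our results give the worst-case limit of such savings.

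**Extrapolation.** Combining iterates with Chebyshev weights is classical [7]. The effect of large weights on nonlinear or noisy iterations is studied in [1, 21]. Our algorithm takes its extrapolation step from this literature. It adds a schedule in which $p$ probes share one settling phase.

**Lower bounds.** Known bilevel lower bounds, such as [8, 11, 18], let the algorithm choose where to query $g$. Our proofs borrow the tridiagonal quadratic of [17] and the random rotations and hidden chains of [2, 24]. Our determinant identity is a finite-dimensional form of the classical formula for the determinant of a Blaschke–Potapov product [19]. We include a direct proof.

## 2 Proposed Algorithms

### 2.1 Hypergradients and the Path Oracle

The hypergradient of (1) is
$$\nabla\Phi(x)=\nabla_xf(x,y^*(x))+\mathcal J^\top\nabla_yf(x,y^*(x)),\qquad \mathcal J=\partial y^*(x)/\partial x .$$
We scale $g$ so that its smoothness constant and the follower's stepsize both equal $1$.

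The leader knows $f$ completely and learns about $g$ only through the **path oracle**. At step $t$ it chooses $x_t$, and the follower moves to
$$y_{t+1}=y_t-\nabla_yg(x_t,y_t).$$
The leader then observes $\hat y_{t+1}$ with $\|\hat y_{t+1}-y_{t+1}\|\le2^{-b}$. Any observation rule obeying this bound is admissible, and $b=\infty$ means exact observation. The cost is the number of steps. The leader's computation and memory are unrestricted.

In the stronger oracle **with rewinding**, each step may start from any previously visited state. This includes restarts and parallel copies, so it covers PZOBO.

### 2.2 Extrapolation Along a Path

Near an equilibrium the follower is almost linear, so its limit can be predicted from a few iterates. Fix a degree $m$ and an integer spacing $1\le r\le\kappa$. Put $\theta=1-r/(2\kappa)$ and define weights $c_0,\dots,c_m$ by
$$\pi(a)=\sum_{i=0}^mc_ia^i=\frac{T_m(2a/\theta-1)}{T_m(2/\theta-1)},\tag{2}$$
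where $T_m$ is the Chebyshev polynomial. The weights can be exponentially large in $m$. The probes must therefore be very small, and the follower must first settle to a matching accuracy. The settling cost is paid once for all $p$ directions.

### 2.3 Proposed Bilevel Optimizer

> **Algorithm 1: Extrapolated path differences at $x$**
>
> **Input:** settling time $N$, radius $\mu$, spacing $r$, degree $m$.
>
> 1. Play $x$ for $N$ steps. Let $\hat y$ be the last observation.
> 2. For $j=1,\dots,p$, continuing from the current state:
>    - Play $x+\mu e_j$ for $rm$ steps.
>    - Let $\hat y_{j,i}$ be the observation after $ri$ of these steps, for $i=0,\dots,m$.
>    - Set $\delta_j=\big(\sum_ic_i\hat y_{j,i}-\hat y\big)/\mu$.
> 3. Return $\widehat\nabla\Phi(x)=\nabla_xf(x,\hat y)+\sum_j\langle\delta_j,\nabla_yf(x,\hat y)\rangle e_j$.

**PZOBO-X.** Suppose that $\Phi$ is $L_\Phi$-smooth. Run Algorithm 1 at the current $x$. If $\|\widehat\nabla\Phi(x)\|\le3\epsilon/4$, output $x$. Otherwise move a distance $\epsilon/(2L_\Phi)$ in the direction $-\widehat\nabla\Phi(x)$ and repeat. The follower is never reset.

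## 3 Main Theoretical Results

### 3.1 Technical Assumptions

Matrix norms are operator norms. One parameter $\Lambda\ge1$ collects the constants that enter our bounds only through a logarithm.

**Assumption 1.** The function $g(x,\cdot)$ is $(1/\kappa)$-strongly convex. The map $\nabla_yg$ is $1$-Lipschitz in $(x,y)$, and its Jacobian is $\Lambda$-Lipschitz.

**Assumption 2.** Both $f$ and $\nabla f$ are $\Lambda$-Lipschitz, and $\|y_0-y^*(0)\|\le\Lambda$.

These follow the assumptions of [23]. We impose nothing on $\nabla_xg$, which the oracle never reveals. For a target accuracy $0<\epsilon\le1$, set
$$\ell=\ln\frac{64p\kappa\Lambda}{\epsilon},\qquad s=\min\Big\{\sqrt p,\ \sqrt\kappa,\ \frac b{30\ell}\Big\}.$$
We assume $b\ge30\ell$ throughout, so $s\ge1$.

### 3.2 Convergence Analysis for PZOBO-X

We first bound the cost of one hypergradient.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and that the follower starts within $e^\ell$ of $y^*(x)$. Choose*
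$$r=\lfloor\kappa/s^2\rfloor,\qquad m=\lceil2s\ell\rceil,\qquad \mu=e^{-10s\ell},\qquad N=\lceil21\kappa s\ell\rceil .$$
*Then Algorithm 1 uses at most $25p\kappa\ell/s$ steps, and $\|\widehat\nabla\Phi(x)-\nabla\Phi(x)\|\le\epsilon/4$.*

Settling costs $O(\kappa s\ell)$ steps and probing costs $O(p\kappa\ell/s)$. The two balance at $s=\sqrt p$.

**Theorem 1 (Convergence of PZOBO-X).** *Suppose that Assumptions 1 and 2 hold, that $\Phi$ is $L_\Phi$-smooth with $L_\Phi\ge1$, and that $\Phi(0)-\inf\Phi\le\Delta$. Started at $0$, PZOBO-X outputs a point with $\|\nabla\Phi(x)\|\le\epsilon$ after*
$$O\Big(\Big(1+\frac{L_\Phi\Delta}{\epsilon^2}\Big)\Big(\kappa\sqrt p\,\ell+p\sqrt\kappa\,\ell+\frac{p\kappa\ell^2}b\Big)\Big)$$
*follower steps.*

### 3.3 Lower Bounds for the Path Oracle

We say that $T$ steps are *insufficient* for a task if every randomized leader using at most $T$ steps succeeds with probability below $1/2$ on some instance, under some admissible observation rule. The inner dimension of our instances is polynomial in $p,\kappa$ and $1/\epsilon$. Below, $c$ and $C$ are positive absolute constants.

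**Theorem 2 (One hypergradient).** *Let $\kappa\ge48$, $\Lambda\ge C$ and $\epsilon\le1/(64p\kappa\Lambda)$. Under Assumptions 1 and 2,*
$$c\,\big(\kappa\sqrt p\,\ell+p\sqrt\kappa\,\ell+p\kappa\ell^2/b\big)$$
*steps are insufficient to estimate $\nabla\Phi(0)$ with error at most $\epsilon$. The last two terms remain a lower bound with rewinding.*

Theorem 2 matches Proposition 1, including the logarithms. It has three consequences.

(i) When $b=\Theta(\ell)$, the optimal cost is $\Theta(p\kappa\ell)$. Plain differences of converged paths along the coordinate directions are then optimal, and no overlapping of probes improves their order.

(ii) Dimension and conditioning multiply. A leader who may choose $y$ freely can solve the adjoint system once by finite differences, as in [4], and pays for them additively.

(iii) Seeing the whole response vector does not improve the minimax order over seeing only the outer loss. Indeed, the weights (2) can be applied directly to the values $f(x+\mu e_j,y_t)$. Expanding $f$ adds only $O(\Lambda\kappa^2\mu^2)$ error per value to the proof of Proposition 1.

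The next result shows that the cost cannot be shared between outer iterations.

**Theorem 3 (Stationary points).** *Let $\kappa\ge48$, $\epsilon\le c$, $\Lambda=C/\epsilon$ and $p\ge C\epsilon^{-2}\ln(p\kappa/\epsilon)$. Consider problems satisfying Assumptions 1 and 2 with $L_\Phi=\Delta=1$. Even with rewinding,*
$$c\,\epsilon^{-2}\big(p\sqrt\kappa+p\kappa/b\big)$$
*steps are insufficient to find a point with $\|\nabla\Phi(x)\|\le\epsilon$.*

Theorems 1 and 3 agree within a factor $O(\ell^2)$ whenever also $p\ge\min\{\kappa,b^2\}$. They treat $L_\Phi$ as a separate parameter and allow $\Lambda$ to grow polynomially. They do not determine the best exponent of $\kappa$ when $\Lambda$ is fixed and $L_\Phi$ is replaced by its worst-case bound $O(\kappa^3)$.

Finally, consider a general follower $y_{t+1}=\Xi(x_t,y_t)$ with fixed point $y^*(x)$.

**Theorem 4 (General contractions).** *In Theorem 2, replace Assumption 1 by the following: $\Xi$ is a $(1-1/\kappa)$-contraction in $y$, is $1$-Lipschitz in $x$, and has a $\Lambda$-Lipschitz Jacobian. Then $O(p\kappa\ell)$ steps suffice, and $c\,p\kappa\ell$ steps are insufficient even with $b=\infty$ and rewinding.*

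## 4 Conclusion

We determined the number of gradient descent steps that a leader must watch to obtain an accurate hypergradient. Precision can be exchanged for time at a linear rate until the speed-up reaches $\min\{\sqrt p,\sqrt\kappa\}$. Large speed-ups need many bits, so at ordinary precision the waiting in PZOBO is essentially unavoidable. We proved the term $\kappa\sqrt p$ necessary only for one hypergradient on one uninterrupted path. Whether it persists with rewinding, or in every outer iteration, remains open.

# Supplementary Material

## A Supporting Technical Lemmas

**Lemma 1.** *The polynomial (2) satisfies $\pi(1)=1$, $\sum_i|c_i|\le10^m$, and $|\pi|\le2e^{-m\sqrt{r/\kappa}}$ on $[0,\theta]$.*

*Proof.* The numerator is bounded by $1$ in absolute value on $[0,\theta]$, while
$$T_m(2/\theta-1)\ge\tfrac12\Big(\frac{1+\sqrt{1-\theta}}{1-\sqrt{1-\theta}}\Big)^m\ge\tfrac12e^{m\sqrt{r/\kappa}}.$$
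All roots of $\pi$ are positive, so its coefficients alternate in sign. Since $\theta\ge1/2$, we get $\sum_i|c_i|=|\pi(-1)|\le T_m(5)\le10^m$. ∎

Write vectors of $(\mathbb R^p)^{D+1}$ as $w=(w_0,\dots,w_D)$ and call the indices *sites*. Let $Zw=(w_1,\dots,w_D,0)$. A subspace $W$ is *invariant* if $ZW\subseteq W$. A vector whose last nonzero site is $k$ has $k+1$ independent shifts. Hence an invariant subspace of dimension $q$ is supported on the sites below $q$.

**Lemma 2.** *Let $W$ be invariant, let $0<z<1$, and define $F:W\to\mathbb R^p$ by $Fw=\sum_kz^kw_k$. Then*
$$\det\big(I_p-(1-z^2)FF^\top\big)=z^{2\dim W}.$$

*Proof.* Let $A=Z|_W$, which is nilpotent, and let $Ew=w_0$. Then $F=E(I-zA)^{-1}$. Also $E^\top E=I-A^\top A$, because $\|w\|^2=\|Ew\|^2+\|Aw\|^2$. By Sylvester's identity and $\det(I-zA)=1$, the determinant equals
$$\det\big[(I-zA)^\top(I-zA)-(1-z^2)(I-A^\top A)\big]=\det\big[(zI-A)^\top(zI-A)\big]=z^{2\dim W}.\qquad∎$$

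We use two fixed smooth functions.

- The even cutoff $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $(-\frac14,\frac14)$. For a vector $u$ we write $\chi(u)=\chi(\|u\|)$.
- The saturation is $\operatorname{sat}(u)=\psi(\|u\|)u/\|u\|$, where $\psi(t)=t$ for $t\le4$, $0\le\psi'\le1$, and $\psi$ is constant for $t\ge5$. It is $1$-Lipschitz and bounded by $5$.

In every dimension, the first three derivatives of both are bounded by absolute constants.

## B Proofs for PZOBO-X

### B.1 Proof of Proposition 1

Write $y^*=y^*(x)$ and $H=\nabla_y^2g(x,y^*)$. Assumption 1 gives $\|\mathcal J\|\le\kappa$. The parameters satisfy
$$m\le3s\ell,\qquad m\sqrt{r/\kappa}\ge\ell,\qquad10^m\mu\le e^{-3\ell},\qquad2^{-b}\le\mu^2 .$$
Since $s^2\le p$, the number of steps is $N+prm\le22\kappa s\ell+3p\kappa\ell/s\le25p\kappa\ell/s$.

Gradient descent contracts by $1-1/\kappa$. After settling, the state is therefore within $\mu^2$ of $y^*$, and $\|\hat y-y^*\|\le2\mu^2$. During probing,
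$$\|y_{t+1}-y^*\|\le(1-1/\kappa)\|y_t-y^*\|+\mu,$$
so $\|y_t-y^*\|\le\kappa\mu$ throughout.

Fix probe $j$, count time from its start, and put $d_t=y_t-y^*-\mu\mathcal Je_j$. Then $\|d_0\|\le2\kappa\mu$. Taylor's theorem at $(x,y^*)$ gives
$$\|d_{t+1}-(I-H)d_t\|\le\Lambda\kappa^2\mu^2 .$$
With $A=(I-H)^r$, summing the geometric series yields $\|d_{ri}-A^id_0\|\le\Lambda\kappa^3\mu^2$.

The matrix $A$ is symmetric with spectrum in $[0,\theta]$. By Lemma 1,
$$\Big\|\sum_ic_i\hat y_{j,i}-y^*-\mu\mathcal Je_j\Big\|\le4\kappa\mu e^{-\ell}+10^m(\Lambda\kappa^3+1)\mu^2 .$$
Hence $\|\delta_j-\mathcal Je_j\|\le4\kappa e^{-\ell}+4\Lambda\kappa^3e^{-3\ell}$. Assumption 2 now gives
$$\|\widehat\nabla\Phi(x)-\nabla\Phi(x)\|\le2(1+\kappa)\Lambda\mu^2+\Lambda\sqrt p\,\big(4\kappa e^{-\ell}+4\Lambda\kappa^3e^{-3\ell}\big)\le\epsilon/4.\qquad∎$$

### B.2 Proof of Theorem 1

The first call starts within $\Lambda\le e^\ell$ of equilibrium. Each later call starts within $\kappa\mu+\kappa\epsilon/(2L_\Phi)\le e^\ell$. Thus Proposition 1 applies to every call, and the output satisfies $\|\nabla\Phi\|\le\epsilon$.

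If the algorithm does not stop, the directional derivative along its step is at most $-\epsilon/2$. By smoothness, $\Phi$ decreases by at least $\epsilon^2/(8L_\Phi)$. There are therefore at most $1+8L_\Phi\Delta/\epsilon^2$ calls. ∎

## C Proofs of the Lower Bounds

### C.1 A Follower That Hides a Vector

**The hidden vector.** Fix $K\ge1$ and put $\beta=e^{-1/K}$, $z=\beta^2$ and $D=\lceil p\kappa\ell\rceil+2$. Draw independent $\gamma_0,\dots,\gamma_D\sim\mathcal N(0,I_p/p)$ and define
$$v_k=\sqrt{1-z^2}\,\beta^k\gamma_k\quad(k<D),\qquad v_D=\beta^D\gamma_D,\qquad h=\sum_{k=0}^D\beta^kv_k .$$
Then $h\sim\mathcal N(0,I_p/p)$ and $\mathbb E\|v\|^2\le2$. Gaussian concentration shows that the event $\mathcal V=\{\|v\|\le5\}$ has probability at least $1-e^{-6p}$.

Append one dummy coordinate to $(\mathbb R^p)^{D+1}$. On $\mathcal V$ let $\tilde v=(v,\sqrt{25-\|v\|^2})$. Off $\mathcal V$ let $\tilde v$ be a fixed vector of norm $5$. Draw an independent Haar orthogonal matrix $O$ and reveal the unit vector $\omega=O\tilde v/5$ to the leader.

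**Lemma 3.** *Suppose that the leader's observations are $O\hat\xi_t$, where $\hat\xi_t\in W_t$ and $W_1\subseteq W_2\subseteq\cdots$ are invariant subspaces of dimension at most $q\le D-2$. Suppose that $\hat\xi_t$ and $W_t$ are determined by the leader's own actions so far. Then every guess $\hat h$ and radius $\varrho$ satisfy*
$$\Pr\big(\|\hat h-h\|\le\varrho,\ \mathcal V\big)\le(\sqrt e\,\varrho)^p\,e^{2q/K}.$$

*Proof.* The vector $\omega$ is uniform and independent of $v$. Condition on $v$, $\omega$ and the first $t-1$ observations. Then $O$ is uniform among the orthogonal matrices with the given images of $\tilde v,\hat\xi_1,\dots,\hat\xi_{t-1}$. The law of $O\hat\xi_t$ thus depends only on those images and on the Gram matrix of $\tilde v,\hat\xi_1,\dots,\hat\xi_t$.

On $\mathcal V$, the only entries of this Gram matrix that involve $v$ are the numbers $\langle v,\hat\xi_i\rangle$. So a simulator that is told the restriction of $\langle v,\cdot\rangle$ to $W_t$ reproduces the interaction on $\mathcal V$. Let it stop with an arbitrary guess if its data are not a Gram matrix. It suffices to bound the simulator's success probability under the unconditioned Gaussian law.

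Let $W$ be the final subspace and let $R=\operatorname{diag}(\beta^kI_p)$. Vectors in $W$ vanish at site $D$, so the simulator has observed exactly the projection of $\gamma$ on $RW$. This subspace is invariant because $ZR=\beta RZ$.

Adaptive linear measurements of a Gaussian vector leave a Gaussian posterior. For $h$, its covariance is $\big(I-(1-z^2)FF^\top\big)/p$, where $F$ is the map of Lemma 2 on $RW$. By that lemma, the posterior density is at most $(p/2\pi)^{p/2}z^{-q}$. A ball of radius $\varrho$ has volume at most $(2\pi e/p)^{p/2}\varrho^p$. Multiplying these bounds proves the claim. ∎

**The dynamics.** Now assume $K^2\le\kappa/48$ and set $\lambda=2K^2/\kappa\le1/24$. Let $G$ be the tridiagonal matrix of size $D+1$ with off-diagonal entries $-1$ and diagonal entries $\beta+1/\beta$, except that the last diagonal entry is $1/\beta$. By Gershgorin's theorem its spectrum lies in $[K^{-2},6]$. It maps $(\beta^k)_{k\le D}$ to $(1/\beta,0,\dots,0)$.

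Let $H=\lambda G\otimes I_p$, acting as $\lambda$ on the dummy coordinate, and let $Bu=(\lambda u/\beta,0,\dots,0)$. Then $\frac2\kappa I\preceq H\preceq\frac14I$ and $\|B\|\le\frac18$. A *block* with input $u$, where $\|u\|\le5$, is the function
$$g_{\rm blk}(u,y)=\tfrac12y^\top OHO^\top y-\langle OBu,y\rangle .$$
Starting from $0$, its follower has states $y=O\xi$ with
$$\xi^+=(I-H)\xi+Bu .$$
The equilibrium is $\xi^*=(\beta^ku)_k$. On $\mathcal V$ we therefore have
$$5\langle\omega,y^*\rangle=\langle h,u\rangle .\tag{3}$$

**Lemma 4.** *Consider $T$ steps on a block, with rewinding. There are admissible observation rules satisfying the hypotheses of Lemma 3 with either of the following values, provided that $q\le D-2$.*

*(a) $q=T$, using exact observations.*

*(b) $q=(m+1)p+384K^2T/\kappa$, for any integer $m\ge\max\{4,\ b+2\log_2(T+1)\}$.*

*Proof.* If $w$ vanishes at the last two sites, then
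$$ZHw=\lambda\big((\beta+1/\beta)Zw-Z^2w-w\big),\qquad ZBu=0 .$$
So an invariant subspace $W$ stays invariant when we adjoin a vector $w'+Hw+Bu$ with $w,w'\in W$. Taking the span of the visited states proves (a).

For (b), put $\tau=\lfloor m/(96\lambda)\rfloor$, so that $\tau\ge\max\{1,m/(192\lambda)\}$. Let $P_j(H)$ be the binomial expansion of $(I-H)^j$ truncated at degree $m$. For $j\le2\tau$ we have $j\|H\|\le m/8$, and hence
$$\|(I-H)^j-P_j(H)\|\le\sum_{i>m}\Big(\frac{ej\|H\|}i\Big)^i\le2^{-m}.\tag{4}$$

The visited states form a rooted tree, and we mark some nodes as *anchors*. Initially the root is the only anchor, it has $\hat\xi=0$, and $W$ consists of all vectors supported on sites $0,\dots,m$.

Whenever a new node lies at distance $2\tau$ from its nearest anchor ancestor, make its $\tau$-th ancestor $a$ an anchor. At that moment adjoin $H\hat\xi_a,\dots,H^m\hat\xi_a$ to $W$, which preserves invariance.

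After this update, suppose that the new node is reached from its nearest anchor $a$ by inputs $u_1,\dots,u_j$. Report $O\hat\xi$, where
$$\hat\xi=P_j(H)\hat\xi_a+\sum_{i=1}^jP_{j-i}(H)Bu_i\in W .$$
A true state has norm at most its depth. By (4) and induction, the error at the new node exceeds the error at $a$ by at most $(T+1)2^{-m}$. All errors are thus at most $T(T+1)2^{-m}\le2^{-b}$.

Charge each new anchor to the $\tau$ nodes below it on the path to the node that triggered it. Their distances to the nearest anchor ancestor fall from above $\tau$ to at most $\tau$. No node is charged twice, so at most $T/\tau$ anchors are created. Therefore $\dim W\le(m+1)p+mT/\tau\le(m+1)p+192\lambda T$. ∎

### C.2 Proof of Theorem 2

Take $g(x,y)=g_{\rm blk}(\operatorname{sat}(x),y)$ and $f(x,y)=\langle\omega,y\rangle$. Assumptions 1 and 2 hold with an absolute constant $\Lambda$. By (3), $\nabla\Phi(0)=h/5$ on $\mathcal V$.

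The hypotheses give $\epsilon\le e^{-\ell/2}$ and $\ell\ge16$, so $5\sqrt e\,\epsilon\le e^{-\ell/3}$. Lemma 3 with $\varrho=5\epsilon$ yields
$$q\le pK\ell/12\quad\Longrightarrow\quad\Pr(\text{success},\mathcal V)\le e^{-p\ell/6}<0.07 .\tag{5}$$
Since $\Pr(\mathcal V)>0.99$, averaging then produces a fixed hard instance. It suffices to prove each of the three terms separately.

**The term $p\sqrt\kappa\,\ell$.** Take $K=\sqrt{\kappa/48}$ in Lemma 4(a). Then (5) applies to every $T\le pK\ell/12$.

**The term $p\kappa\ell^2/b$.** Let $b<\infty$ and $T\le10^{-6}p\kappa\ell^2/b$. If $48b/\ell>\sqrt{\kappa/48}$, the previous case covers this $T$.

Otherwise take $K=48b/\ell$ and $m=\lceil b+3\ell\rceil$. Then $T+1\le e^\ell$ and $m+1\le2b$. Lemma 4(b) applies, and each of its two summands is at most $pK\ell/24$. So (5) holds. Both arguments so far allow rewinding.

**The term $\kappa\sqrt p\,\ell$.** Consider one path with exact observations and $T\le\kappa\sqrt p\,\ell$. We modify $g$ so that the follower generates its own observation noise.

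Add a scalar inner coordinate $\vartheta$, started at $1$. Put $\vartheta_t=(1-2/\kappa)^t$ and $\delta=\vartheta_T/\kappa$. Let $d_0$ be the dimension of the block. Set $w_0=0$, draw independent $w_1,\dots,w_T\sim\mathcal N(0,\sigma^2I_{d_0})$, and define
$$n_t=w_{t+1}-(I-OHO^\top)w_t .$$
Add to $g$ the function
$$\frac{\vartheta^2}\kappa-\sum_{t<T}\chi\Big(\frac{\vartheta-\vartheta_t}\delta\Big)\big\langle n_t,\ \kappa\operatorname{sat}(y/\kappa)\big\rangle .\tag{6}$$
The cutoffs have disjoint supports, and these supports avoid $0$. The second and third derivatives of the sum are $O(\kappa\delta^{-3}\max_t\|n_t\|)$.

By Markov's inequality, $\max_t\|w_t\|\le10\sigma\sqrt{Td_0}$ with probability at least $0.99$. Choose $\sigma=c'\delta^3/(\kappa^2\sqrt{Td_0})$ for a small absolute constant $c'$. On this event, those derivatives are at most $1/\kappa$ and every $\|w_t\|\le1$. Assumptions 1 and 2 then still hold. The minimizer has $\vartheta=0$, so $\Phi$ is unchanged.

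Each cutoff is locally constant at every $\vartheta_t$. Also $\|\xi_t\|\le\kappa$, so the saturation in (6) is inactive along the path. By induction, for any inputs, the state at time $t\le T$ is exactly
$$(O\xi_t+w_t,\ \vartheta_t).$$
The leader thus sees the original block with independent Gaussian noise.

We have $\delta\ge e^{-3T/\kappa}/\kappa$ and $\ln(Td_0)=O(\ell)$, so $\ln(1/\sigma)=O(\sqrt p\,\ell)$. Choose $b'=C'\sqrt p\,\ell$, with an absolute constant $C'\ge30$ large enough that $\sqrt T\,2^{-b'}/\sigma\le0.01$.

Use the block and the observation rule from the second term, with precision $b'$. Compare the observations $O\xi_t+w_t$ with $O\hat\xi_t+w_t$. By the chain rule, the relative entropy between the two interactions is at most $T4^{-b'}/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $0.01$.

A leader with $b'$-bit observations can produce the second interaction by adding the noise itself. So if $T\le10^{-6}p\kappa\ell^2/b'$, then by (5) the instance is valid and the leader succeeds with probability at most $0.08$. The instance is valid with probability at least $0.98$. Averaging proves the claim, because $p\kappa\ell^2/b'=\kappa\sqrt p\,\ell/C'$. ∎

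### C.3 Proof of Theorem 3

We join $n$ independent blocks so that their hidden vectors must be found in order. We work at unit scale and rescale at the end.

**Step 1: the hyperobjective.** Split $x=(x',x'')$ into dimensions $p'=\lceil p/2\rceil$ and $p''=\lfloor p/2\rfloor$. Draw a uniformly random orthonormal family $\nu_1,\dots,\nu_n\in\mathbb R^{p'}$ and write $a_j=\langle\nu_j,x'\rangle$.

Independently draw $n$ blocks with input dimension $p''$, hidden vectors $h_i$ and public vectors $\omega_i$. Call the draw *valid* if every block satisfies $\mathcal V$ and $\|h_i\|\le2$. This fails with probability at most $2ne^{-p''/2}$.

Fix a small absolute constant $\eta_1$, and then a much smaller one $\eta_2$. Put $t_0=\eta_2/4$ and $R_0=C_0\sqrt n$, with $C_0$ large. Let $\phi$ be smooth, with $\phi=0$ on $(-\infty,t_0]$, $0\le\phi'\le1$, and $\phi'=1$ on $[2t_0,\infty)$. Let $Q(u)=\|u\|^2/2$ for $\|u\|\le R_0$, and $Q(u)=R_0\|u\|-R_0^2/2$ otherwise. Define
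$$\zeta=\chi\big(x'/(8R_0)\big),\qquad S_i=\chi\big((a_j-1)_{j<i}\big)\,\chi(a_i),\qquad U_i=\zeta S_i\operatorname{sat}(x''),$$
$$\Psi=\zeta\Big[\sum_j\phi(a_j)+\eta_2\sum_iS_i\,\chi(x''-h_i)\,a_i\Big],$$
$$\Phi=Q(x')+\eta_1Q(x'')-\Psi-\eta_1\sum_i\langle h_i,U_i\rangle .$$
The selectors $S_i$ have disjoint closed supports. The sum $\sum_j\phi(a_j)$ lies in $[0,\sqrt n\|x'\|]$, has gradient norm at most $\sqrt n$, and has a bounded Hessian. Hence $\|\nabla\Psi\|=O(\sqrt n)$, with a constant independent of $C_0$. For valid draws, $\Phi$ is $O(1)$-smooth and $\Phi(0)-\inf\Phi=O(n)$.

**Step 2: stationary points.** We claim that for a valid draw,
$$\|\nabla\Phi(x)\|\le\eta_2/2\quad\Longrightarrow\quad\|x'\|<R_0\ \text{ and }\ a_n\ge2t_0 .\tag{7}$$
If $\|x'\|\ge R_0$, then $\|\nabla_{x'}\Phi\|\ge R_0-O(\sqrt n)\ge1$. So $\|x'\|<R_0$, and $\zeta=1$ near $x$. The terms containing selectors have gradient $O(\eta_1)$. Therefore
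$$\Big\|x'-\sum_j\phi'(a_j)\nu_j\Big\|\le\tfrac1{16}.$$

Suppose that some $a_i<2t_0$, and take the first such $i$. The last display gives $\|(a_j-1)_{j<i}\|\le\frac1{16}$ and $|a_i|\le\frac1{16}$. Near $x$, then, $S_i=1$ and all other selectors vanish.

The gradient in $x''$ now gives
$$\|\nabla Q(x'')-D\operatorname{sat}(x'')^\top h_i\|=O(\eta_2/\eta_1)\le\tfrac1{16}.$$
This forces $\|x''\|\le3$, where the saturation is the identity. So $\|x''-h_i\|\le\frac1{16}$ and $\chi(x''-h_i)=1$. Finally,
$$\langle\nabla_{x'}\Phi,\nu_i\rangle=a_i-\phi'(a_i)-\eta_2<-\eta_2/2,$$
which is a contradiction. This proves (7).

**Step 3: the bilevel problem.** Let $y=(y^0,y^1,\dots,y^n)$ with $y^0$ scalar. For a large absolute constant $C_1$, set
$$g=\frac{(y^0)^2}8-\frac{y^0\Psi(x)}{4C_1\sqrt n}+\sum_ig^{(i)}_{\rm blk}\big(U_i(x)/C_1,\ y^i\big),$$
$$f=Q(x')+\eta_1Q(x'')-C_1\sqrt n\,y^0-5\eta_1C_1\sum_i\langle\omega_i,y^i\rangle .$$
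By (3), the hyperobjective is $\Phi$. Also $y^*(0)=0$, which we take as the initial state. Assumption 1 holds with an absolute constant. The function $f$ is $1$-smooth and $O(\sqrt n)$-Lipschitz, and it reveals only the vectors $\omega_i$.

**Step 4: the cost of one block.** Let $m=\lceil b+2\log_2(p\kappa+1)\rceil$.

- If $24(m+1)\le\sqrt{\kappa/48}$, take $K=24(m+1)$ and $T_0=\lfloor p''\kappa/(9216K)\rfloor$, and use Lemma 4(b).
- Otherwise, including when $b=\infty$, take $K=\sqrt{\kappa/48}$ and $T_0=\lfloor p''K/12\rfloor$, and use Lemma 4(a).

In both cases $T_0=\Omega(p\sqrt\kappa+p\kappa/b)$ and $q\le p''K/12$. By Lemma 3, any guess made within $T_0$ steps on block $i$ satisfies
$$\Pr\big(\|\hat h-h_i\|\le\tfrac14,\ \mathcal V\big)\le(e^{2/3}/4)^{p''}\le2^{-p''}.\tag{8}$$

**Step 5: the blocks must be solved in order.** Let $T\le nT_0$, and treat the leader's output as one more query. Define an ideal interaction with a level $i$, initially $1$. At each query $x$, increase $i$ for as long as $i\le n$ and $\|x''-h_i\|\le\frac14$. Then move the follower using the formulas above with $a_j$ replaced by $0$ for all $j\ge i$.

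In this interaction, block $i$ has zero input and zero state until level $i$ begins. Report it by the rule of Step 4 during the first $T_0$ steps of level $i$, treating all earlier nodes as its root. Report everything else exactly.

The event that a given query has level $i$, and the query itself on that event, depend only on the leader's randomness, the blocks and $\nu_1,\dots,\nu_{i-1}$. Concentration on the sphere and a union bound show that every query satisfies
$$\|x'\|\ge2R_0\quad\text{or}\quad|a_j|\le t_0\ \text{ for all }j\ge i,\tag{9}$$
except with probability $2n(T+1)e^{-\Omega(p/n)}$.

Under (9), the ideal and true moves agree. In the first case $\zeta=0$. In the second case, when $i\le n$, we have $\phi(a_j)=0$ for $j\ge i$, $\chi(a_i)=1$, $S_j=0$ for $j>i$, and $\chi(x''-h_i)=0$. When $i=n+1$, nothing is replaced. We therefore obtain an admissible rule for the true follower by copying the ideal reports while (9) holds and reporting exactly afterwards.

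At level $i$, the ideal interaction depends on block $i$ only through $\omega_i$, its reports, and the tests $\|x''-h_i\|\le\frac14$. Until the first positive test, it can be simulated by answering every test negatively. By (8), the probability that the draw is valid and some level ends within $T_0$ steps is at most $n(T_0+1)2^{-p''}$.

Outside these events, the output has level at most $n$. By (7) and (9), its gradient norm exceeds $\eta_2/2$. If $p\ge C'n\ln(np\kappa)$ for a large absolute constant $C'$, all the exceptional probabilities, including that of an invalid draw, sum to less than $0.1$. Averaging gives a fixed valid hard instance.

**Step 6: scaling.** Let $C_2\ge1$ bound the smoothness of $\Phi$, and put $\eta=2C_2\epsilon/\eta_2\le1$. Replace $g$ and $f$ by
$$\eta^2g(x/\eta,y/\eta)\qquad\text{and}\qquad\frac{\eta^2}{C_2}f(x/\eta,y/\eta).$$
Paths and observation errors scale by $\eta$. The new hyperobjective is $1$-smooth, and the threshold in (7) becomes $\epsilon$. Its gap is $O(n\eta^2)$, which is at most $1$ for a suitable $n=\Theta(\epsilon^{-2})$. Assumptions 1 and 2 hold with $\Lambda=O(1/\epsilon)$. Thus $nT_0$ steps are insufficient. ∎

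### C.4 Proof of Theorem 4

For the upper bound, run Algorithm 1 with $s=1$ and $\pi(a)=a^m$. In Section B.1, replace $I-H$ by $\partial_y\Xi(x,y^*)$. Symmetry was used only to bound $\|\pi(A)\|$. Now contraction gives $\|A^m\|\le e^{-rm/\kappa}\le e^{-\ell}$ directly, so the rest of the proof is unchanged.

For the lower bound, take $\beta=1-1/\kappa$, so that $\kappa-1\le K\le\kappa$. Draw the hidden vector as in Section C.1 and let $f=\langle\omega,y\rangle$. Let the follower have states $y=O\xi$, started at $0$, with
$$\xi^+=\beta Z^\top\xi+(\operatorname{sat}(x),0,\dots,0),$$
where the dummy coordinate is mapped to $0$. This is a $\beta$-contraction. Its fixed point is $(\beta^k\operatorname{sat}(x))_k$, so $\nabla\Phi(0)=h/5$ on $\mathcal V$.

As long as the last site has not been reached, $Z\xi^+=\beta\xi$. The span of the visited states is therefore invariant, even with rewinding. Lemma 3 applies with $q=T$, and (5) shows that $p(\kappa-1)\ell/12$ steps are insufficient. ∎
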